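# Multiplier Bootstrap without an Asymptotically Linear Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiplier bootstrap (MB) built from the leave-one-out differences of an arbitrary square-integrable, function-valued estimator. The observations are independent, and their distribution may vary with the sample size. First, we show that the expected uniform distance between the estimator and its mean is at most $\kappa(U)$ times the expected norm of the simulated process. Here $\kappa(U)$ is an explicit integral of the multiplier law, and it is the best possible constant. Second, suppose that $\kappa(U)<\infty$, that the simulated process converges to a nonzero tight Gaussian process, and that a uniform integrability condition holds. Then the centered estimator is asymptotically tight, and the level-$\alpha$ MB band misses the mean of the estimator with asymptotic probability at most $2\alpha$. The bound improves to $\alpha$ if $\alpha<1/2$ and the finite-dimensional limits are normal. No linear representation or entropy condition is assumed. Last, the condition $\kappa(U)<\infty$ is necessary for these conclusions to hold for all such estimators. It is met by Student and lognormal multipliers, and not by normal, Rademacher, exponential or Poisson multipliers.

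JEL classification: C12, C14, C15

Keywords: Multiplier Bootstrap, Jackknife, Efron–Stein Inequality, Pisier's Inequality, Uniform Inference.

## 1 Introduction

The multiplier bootstrap (MB) is a standard source of critical values for function-valued parameters; see Section 2.9 of van der Vaart and Wellner (1996, VW hereafter). Barrett and Donald (2003) and Donald and Hsu (2014) use it to test stochastic dominance. Kosorok (2003) treats triangular arrays, and Belloni, Chernozhukov, Fernández-Val and Hansen (2017) treat high-dimensional first steps. Hsu (2016) gives a general account that allows for drifting data generating processes, pre-estimated components and kernel estimators.

With pre-estimated components, this theory needs two groups of conditions. The first says that the estimator equals a sum of independent influence functions up to a uniformly negligible remainder, and that this sum obeys a functional central limit theorem. The second says that the estimated influence functions make the simulated process converge. The first group is usually the harder one to verify. It also ties the method to an analytic formula for the influence function, a drawback noted by Hsu (2016). Moreover, it can be false when the first step is noisy.

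In this paper, we ask whether the first group can be dropped. We replace the estimated influence functions by leave-one-out differences. These need no formula, and they contain the estimation effects of every step. The question is then whether convergence of the simulated process forces the MB to be valid for the estimator. The answer depends on the law of the multipliers, and we give three results.

- **An inequality.** In every sample, the expected norm of the centered estimator is at most $\kappa(U)$ times that of the simulated process. The constant is optimal for every multiplier law (Theorem 2.1).
- **Validity.** Suppose that $\kappa(U)<\infty$ and that the simulated process has a tight Gaussian limit and satisfies a uniform integrability condition. Then the centered estimator is asymptotically tight. Each of its limit points leaves any closed convex set with at most twice the probability of the Gaussian limit. If the finite-dimensional limits are normal, bands for the mean of the estimator keep their nominal level for $\alpha<1/2$ (Theorem 3.1).
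- **Necessity.** If $\kappa(U)=\infty$, there is an estimator that satisfies all the other conditions and whose band has coverage tending to zero (Theorem 3.2). This applies to every multiplier with an exponential moment.

The classical multiplier central limit theorem requires that the tails of the multipliers are not too heavy. For nonlinear estimators, they must also not be too light. We also show that light tails are harmless when the leave-one-out differences are manageable (Corollary 3.1), and we give a finite-sample bound for normal multipliers and finite index sets (Theorem 4.1).

Efron and Stein (1981) show that the jackknife overestimates a variance on average. That does not by itself give tightness or coverage. Giné and Zinn (1990) show that convergence of the bootstrap implies the functional central limit theorem, but their result concerns sums. Chen and Kato (2020) introduce a jackknife multiplier bootstrap for non-degenerate U-processes. Cattaneo, Jansson and Ma (2019) combine the jackknife and the bootstrap for two-step estimators with many covariates, and Li, Ertefaie and van der Laan (2026) construct bands from a grouped jackknife. These three papers work from an expansion of the estimator, whereas we assume none.

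Theorem 2.1 is a version of the inequality of Pisier (1986). Talagrand (1993) shows that Pisier's inequality on the discrete cube must lose a logarithmic factor. Ivanisvili, van Handel and Volberg (2020) remove this factor by using biased signs. Our upper bound adapts their interpolation argument to leave-one-out differences on general product spaces, and our lower bound adapts Talagrand's example. What we add is the exact constant for each multiplier law and its consequences for the bootstrap. For coverage, we combine two known devices: revealing the observations in random order, as in Chatterjee (2008), and completing a martingale with conditionally Gaussian noise, as in Hajek (1985). For normal limits we use the comparison inequality of Fogarty (2026).

Section 2 defines the method and states the inequality. Section 3 contains the validity theorem, its converse and an example. Section 4 treats growing index sets, and Section 5 concludes. Proofs are in the Appendix.

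## 2 Leave-One-Out Differences and the Multiplier Bootstrap

Let $\mathcal T$ be a countable index set. Countability serves only to avoid measurability problems. We write $\|\cdot\|$ for the supremum norm on $\ell^\infty(\mathcal T)$, and also for the largest absolute entry of a vector or matrix.

Let $\hat\theta_n$ be an estimator with values in $\ell^\infty(\mathcal T)$. Let $\hat\theta_{n,-i}$ be the estimator recomputed without observation $i$, with deterministic tuning parameters held fixed. For any normalizing constants $r_n>0$, define

$$
\widehat\Phi_n=r_n\big(\hat\theta_n-E[\hat\theta_n]\big),\qquad
\Delta_{ni}=r_n\big(\hat\theta_n-\hat\theta_{n,-i}\big).
$$

The simulated process and its conditional covariance kernel are

$$
\widehat\Phi_n^u(t)=\sum_{i=1}^nU_i\,\Delta_{ni}(t),\qquad
V_n(t_1,t_2)=\sum_{i=1}^n\Delta_{ni}(t_1)\Delta_{ni}(t_2).
$$

We write $E_u$ and $P_u$ for expectation and probability given the data.

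**Assumption 2.1** *Assume that*

*(i) for each $n$, the observations $W_{n1},\dots,W_{nn}$ are independent;*

*(ii) $\hat\theta_n$ is a function of these observations, and $\hat\theta_{n,-i}\in\ell^\infty(\mathcal T)$ is a function of those other than $W_{ni}$;*

*(iii) $E\|\hat\theta_n\|<\infty$, and $\hat\theta_n(t)$ and $\hat\theta_{n,-i}(t)$ are square integrable for all $t$ and $i$.*

**Assumption 2.2** *$U,U_1,U_2,\dots$ are i.i.d. and independent of the data, with $E[U]=0$ and $E[U^2]=1$.*

Let $q_U$ be the quantile function of $U$. For $s\in[0,1]$, define

$$
L(s)=\int_{1-s}^1q_U(v)\,dv,\qquad a(s)=\max\{L(s),L(1-s)\},\qquad
\kappa(U)=\int_0^1\frac{ds}{a(s)}. \tag{2.1}
$$

Thus $a(s)$ is the largest possible value of $|E[U\cdot 1_A]|$ over events $A$ of probability $s$. It is continuous and positive on $(0,1)$.

**Theorem 2.1** *Suppose that Assumptions 2.1 and 2.2 hold. If $\kappa(U)<\infty$, then for every $n$,*

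$$
E\|\widehat\Phi_n\|\le\kappa(U)\,E\|\widehat\Phi_n^u\|. \tag{2.2}
$$

*No constant smaller than $\kappa(U)$ works for all $n$ and all estimators, even for i.i.d. data, symmetric estimators and finite index sets. In particular, no finite constant works if $\kappa(U)=\infty$.*

**Remarks:**

1. For $\hat\theta_n(t)=n^{-1}\sum_iq(W_{ni},t)$ and $r_n=\sqrt n$, the process $\widehat\Phi_n^u$ is $n/(n-1)$ times the simulated process in Section 2 of Hsu (2016). The rate $r_n$ cancels from confidence bands and need not be known.

2. The leave-one-out estimators are computed once, and not in each bootstrap repetition. Each $W_{ni}$ may also be a cluster or a block of observations.

3. If $E[e^{c|U|}]<\infty$ for some $c>0$, then $a(s)=O(s\log(1/s))$ near zero, so $\kappa(U)=\infty$. If $P(|U|>x)\ge\exp(-x^\beta)$ for some $\beta\in(0,1)$ and all large $x$, then $a(s)\ge s\log^{1/\beta}(1/(2s))$ near zero, so $\kappa(U)<\infty$.

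4. The Student density $f$ with $\nu>2$ degrees of freedom satisfies $\int_x^\infty vf(v)\,dv=(\nu+x^2)f(x)/(\nu-1)$. After standardization, this gives $\kappa(U)=\pi(\nu-1)/\sqrt{\nu-2}$.

5. For any multiplier and $n\ge2$, the proof gives (2.2) with the constant $\int_{1/n}^{1-1/n}ds/a(s)+4/E|U|$. The loss is therefore at most of order $\log n$, $\sqrt{\log n}$ and $\log\log n$ for Rademacher, normal and centered exponential multipliers, respectively.

## 3 Accounting for Arbitrary Estimation Effects

We write $\Rightarrow$ for weak convergence in $\ell^\infty(\mathcal T)$, and $\overset p\Rightarrow$ for conditional weak convergence in probability as in Section 2.9 of VW. The next assumption concerns only the simulated process.

**Assumption 3.1** *Assume that*

*(i) $\widehat\Phi_n^u\overset p\Rightarrow\Phi_h$, where $\Phi_h$ is a tight mean zero Gaussian process with a nonrandom covariance kernel $h$;*

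*(ii) the sequence $\|\widehat\Phi_n^u\|$ is uniformly integrable, and so is the sequence $V_n(t,t)$ for each $t$.*

Part (ii) holds if $\|\widehat\Phi_n^u\|^2$ is uniformly integrable.

Let $S:\ell^\infty(\mathcal T)\to R$ be convex, Lipschitz and measurable with respect to the coordinates. Examples are $\|x\|$ for two-sided bands and $\sup_tx(t)$ for one-sided tests. Let $\hat c_n(\alpha)$ be the conditional $(1-\alpha)$-quantile of $S(\widehat\Phi_n^u)$, and let $c(\alpha)$ be the $(1-\alpha)$-quantile of $S(\Phi_h)$.

We call $(S,\alpha)$ *regular* if $P(S(\Phi_h)=c(\alpha))=0$. For $S=\|\cdot\|$ this holds whenever $h\ne0$; see Theorem 11.1 of Davydov, Lifshits and Smorodina (1998).

**Theorem 3.1** *Suppose that Assumptions 2.1, 2.2 and 3.1 hold and that $\kappa(U)<\infty$. Then $\widehat\Phi_n$ is asymptotically tight, and the following statements hold.*

*(i) Every weak limit point $\Phi$ of $\widehat\Phi_n$ satisfies*

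$$
P(\Phi\notin C)\le2P(\Phi_h\notin C)\quad\text{for all closed convex }C\subseteq\ell^\infty(\mathcal T). \tag{3.1}
$$

*For every regular $(S,\alpha)$, $\ \limsup_nP\big(S(\widehat\Phi_n)>\hat c_n(\alpha)\big)\le2\alpha$.*

*(ii) Suppose also that all limit points of the finite-dimensional distributions of $\widehat\Phi_n$ are normal, possibly degenerate. Then for every regular $(S,\alpha)$ with $\alpha<1/2$, $\ \limsup_nP\big(S(\widehat\Phi_n)>\hat c_n(\alpha)\big)\le\alpha$.*

*(iii) The MB is consistent, in that $\widehat\Phi_n\Rightarrow\Phi_h$, if and only if $\mathrm{Var}(\widehat\Phi_n(t))\to h(t,t)$ for every $t$.*

The condition on the multipliers cannot be weakened.

**Theorem 3.2** *Suppose that Assumption 2.2 holds and $\kappa(U)=\infty$. Then there are i.i.d. observations from a fixed distribution and a sequence of symmetric estimators such that*

*(i) Assumptions 2.1 and 3.1 hold with $h\neq0$;*

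*(ii) the finite-dimensional distributions and the variances of $\widehat\Phi_n$ converge to those of $\Phi_h$;*

*(iii) for $S=\|\cdot\|$ and every $\alpha\in(0,1)$, $\ P(\|\widehat\Phi_n\|>\hat c_n(\alpha))\to1$.*

The next assumption is sufficient for Assumption 3.1. It is the analogue, for leave-one-out differences, of Assumption 3.2 of Hsu (2016).

**Assumption 3.2** *Assume that*

*(i) $\{\Delta_{ni}(t)\}$ is manageable with respect to envelopes $\{\hat Q_{ni}\}$ in the sense of Definition 7.9 of Pollard (1990);*

*(ii) $\sup_{t_1,t_2}|V_n(t_1,t_2)-h(t_1,t_2)|\overset p\to0$ for a nonrandom $h$;*

*(iii) $\max_i\hat Q_{ni}\overset p\to0$, and $\sum_i\hat Q_{ni}^2$ is uniformly integrable.*

**Corollary 3.1** *Suppose that Assumptions 2.1, 2.2 and 3.2 hold. Then Assumption 3.1 and all the conclusions of Theorem 3.1 hold, whether or not $\kappa(U)$ is finite.*

**Remarks:**

1. Corollary 3.1 needs neither the linear representation nor Assumption 3.1 of Hsu (2016). Since $r_n$ is arbitrary, root-$n$ estimators and kernel estimators at a point are treated together.

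2. The results concern $E[\hat\theta_n]$. They carry over to a parameter $\theta_n$ when $r_n\|E[\hat\theta_n]-\theta_n\|\to0$, because the limit points are then unchanged. Bias must be controlled separately, for example by undersmoothing.

3. Assumption 3.1(ii) cannot be dropped. Let the $W_i$ be standard normal, $Z_n=n^{-1/2}\sum_iW_i$, $\hat\theta_n=\psi(Z_n)$, $\hat\theta_{n,-i}=\psi(Z_n-W_i/\sqrt n)$ and $r_n=1$. For $\psi(x)=x+10\,\mathrm{sign}(x)$, the simulated process has a standard normal limit, yet $|\widehat\Phi_n|\ge10$ almost surely.

4. The factor 2 cannot be replaced by 1. In the setting of Remark 3, let $z$ be the normal $(1-\alpha)$-quantile and $b=z-\epsilon$. Take $\psi(x)=x$ for $x\le b$, and $\psi(x)=b+\mathrm{dist}(x-b,\epsilon\mathbb Z)$ for $x>b$. The slopes are $\pm1$, so Assumption 3.1 holds with $h=1$. For small $\epsilon$ we have $E[\psi(Z_n)]<-\epsilon$, and so $P(\widehat\Phi_n>z)\ge P(Z_n\ge b)>\alpha$. We do not know the best constant in (3.1).

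**Example 3.1** Let $W=(Y,D,X)$ consist of an outcome, a binary treatment and covariates in $[0,1]^d$, sampled i.i.d. from $P_n$. Let $p(x)$ be the propensity score and $F(y|x)$ the conditional distribution function of $Y$. Consider

$$
\theta_n(y)=E\big[\mathrm{Cov}\big(D,1(Y\le y)\,\big|\,X\big)\big].
$$

Under unconfoundedness, this is the overlap-weighted distributional treatment effect $E[p(X)(1-p(X))(F_1(y|X)-F_0(y|X))]$.

Let $j_1(i)$ and $j_2(i)$ index the first and second nearest neighbors of $X_i$. Estimating each nuisance function from a single neighbor gives

$$
\hat\theta_n(y)=\frac1n\sum_{i=1}^n\big(D_i-D_{j_1(i)}\big)\big(1(Y_i\le y)-1(Y_{j_2(i)}\le y)\big). \tag{3.2}
$$

Both first steps are inconsistent, and their noise enters the variance at first order. The nonparametric bootstrap is known to fail for matching estimators with a fixed number of matches (Abadie and Imbens, 2008).

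Let $P_n$ be any sequence under which $X$ has a density, $Y$ has a continuous distribution, and $\sup_yn\mathrm{Var}(\hat\theta_n(y))$ is bounded away from zero. Take $r_n=\sqrt n$, $S=\|\cdot\|$ and $\alpha<1/2$. We show in the Appendix that, for any multipliers satisfying Assumption 2.2,

$$
\liminf_{n\to\infty}P\Big(\big|\hat\theta_n(y)-E[\hat\theta_n(y)]\big|\le\hat c_n(\alpha)/\sqrt n\ \text{ for all }y\Big)\ge1-\alpha. \tag{3.3}
$$

If $d\le3$ and $p(\cdot)$ and $F(y|\cdot)$ are Lipschitz uniformly in $n$ and $y$, then $E[\hat\theta_n(y)]$ may be replaced by $\theta_n(y)$.

## 4 Index Sets That Grow with the Sample Size

The simulated process may have no tight limit, as when the estimator is computed on a growing grid. For this case we give a finite-sample bound. Suppose that $\mathcal T$ has $m$ elements. For a nonrandom $m\times m$ covariance matrix $\Sigma$, define

$$
\delta_n(\Sigma)=E\|V_n-\Sigma\|+\sqrt{\log(2m)}\;E\Big[\Big(\sum_{i=1}^n\|\Delta_{ni}\|^4\Big)^{1/2}\Big],\qquad
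\Lambda_n=\sum_{i=1}^nE\|\Delta_{ni}\|^3.
$$

**Theorem 4.1** *Suppose that Assumptions 2.1 and 2.2 hold with standard normal multipliers, and let $S(x)=\max_tx(t)$. There is a universal constant $K$ such that, for all $n$, all $\alpha\in(0,1)$ and every $\Sigma$ whose diagonal entries are at least $\sigma^2>0$,*

$$
P\Big(\max_t\widehat\Phi_n(t)>\hat c_n(\alpha)\Big)\le2\alpha+K\left(\frac{\delta_n(\Sigma)\log^2(2m)}{\sigma^2}+\frac{\Lambda_n\log^{7/2}(2m)}{\sigma^3}\right)^{1/4}.
$$

**Remarks:**

1. Two-sided bands are covered by appending the coordinates $-\hat\theta_n(t)$.

2. Suppose that $\sqrt n\|\Delta_{ni}\|$ is uniformly bounded, $\sigma$ is fixed and $E\|V_n-\Sigma\|=O(\sqrt{\log(2m)/n})$. Then the remainder is $O((\log^7(2m)/n)^{1/8})$. This is the order obtained for sums by Chernozhukov, Chetverikov and Kato (2013). Faster rates are now known for sums. Theorem 4.1 applies to nonlinear statistics, at the cost of a one-sided conclusion with the factor 2.

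## 5 Conclusion

For the MB based on leave-one-out differences, a uniformly integrable simulated process with a tight Gaussian limit controls the estimator itself. It yields tightness and, at regular levels, a rejection probability of asymptotically at most $2\alpha$ for the centered estimator. The bound is $\alpha$ when the finite-dimensional limits are normal and $\alpha<1/2$. This implication holds for all estimators exactly when $\kappa(U)<\infty$, and $\kappa(U)$ is the best constant in the underlying inequality. The best constant in (3.1) lies in $(1,2]$ and remains open.

## APPENDIX

We first restate the results that we use.

**Manageable arrays** (Pollard, 1990, inequality (7.10) and Theorem 10.6). *Let the nonrandom array $\{b_{ni}(t)\}$ be manageable with envelopes $\{B_{ni}\}$, and let Assumption 2.2 hold. Then $E\|\sum_iU_ib_{ni}\|^2\le K\sum_iB_{ni}^2$, where $K$ depends only on the capacity bound. Suppose also that $\sum_iB_{ni}^2$ is bounded, that $\max_iB_{ni}\to0$, and that $\sum_ib_{ni}(t_1)b_{ni}(t_2)\to h(t_1,t_2)$ uniformly. Then $\sum_iU_ib_{ni}\Rightarrow\Phi_h$, and $\Phi_h$ is tight.*

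**Nazarov's inequality** (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). *If $G$ is a centered normal vector in $R^m$ with variances at least $\sigma^2$, then $P(x<\max_tG_t\le x+\epsilon)\le K\epsilon\sqrt{\log(2m)}/\sigma$ for a universal $K$.*

**Nearest-neighbor statistics** (Chatterjee, 2008, Theorem 3.4, with 16 moments). *Let $X_1,\dots,X_n$ be i.i.d. in $R^d$, with $n\geq4$ and $|X_1-X_2|$ continuously distributed. Let $f_i$ be a function of $X_i$ and its $k$ nearest neighbors with $|f_i|\le M$, and let $v^2=\mathrm{Var}(n^{-1/2}\sum_if_i)>0$. Then the Wasserstein distance between the standardized sum and $\mathcal N(0,1)$ is at most $K(d,k,M)(v^{-2}+v^{-3})n^{-1/4}$.*

**Gaussian comparison** (Fogarty, 2026). *Let $G_1,G_2$ be centered normal vectors with $\mathrm{Var}(G_1)\preceq\mathrm{Var}(G_2)$. If $C$ is closed and convex and $P(G_2\in C)>1/2$, then $P(G_1\in C)\ge P(G_2\in C)$.*

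For completeness we derive the last result. Write $G_2=G_1+H$ with $H$ independent and normal, and let $N$ be the standard normal distribution function. Suppose first that $G_1$ is nonsingular and that $C$ is not the whole space. By Ehrhard (1983), $g(y)=N^{-1}(P(G_1+y\in C))$ is finite and concave, so $g(y)\le g(0)+b'y$ for some $b$. Hence

$$
\tfrac12<P(G_2\in C)\le E[N(g(0)+b'H)]=N\Big(g(0)\big/\sqrt{1+\mathrm{Var}(b'H)}\Big).
$$

Thus $g(0)>0$, and the right side is at most $N(g(0))=P(G_1\in C)$. In the singular case, add independent $\mathcal N(0,\eta I)$ noise to both vectors, replace $C$ by its closed $\epsilon$-neighborhood $C^\epsilon$, and let $\eta\to0$ and then $\epsilon\to0$.

## A Proofs for Main Results

We write $W_i$ and $\Delta_i$ for $W_{ni}$ and $\Delta_{ni}$. We repeatedly use the fact that $\widehat\Phi_n-\Delta_i$ does not depend on $W_i$.

**Proof of Theorem 2.1:** *Upper bound.* By monotone convergence, we may assume that $\mathcal T$ is finite. Let $W=(W_1,\dots,W_n)$. Choose a measurable vector $g(W)$ of $\ell^1$-norm at most one such that $g(W)'\widehat\Phi_n=\|\widehat\Phi_n\|$.

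Let $\widetilde W$ be an independent copy of $W$, and let $\eta_1,\dots,\eta_n$ be i.i.d. Bernoulli$(s)$ and independent of both. Put $W_i^s=W_i$ if $\eta_i=1$, and $W_i^s=\widetilde W_i$ otherwise. Define

$$
\gamma(s)=E\big[g(W^s)'\,\widehat\Phi_n\big],
$$

where $\widehat\Phi_n$ is always evaluated at $W$. Then $\gamma$ is a polynomial with $\gamma(0)=0$ and $\gamma(1)=E\|\widehat\Phi_n\|$. Differentiating the Bernoulli probabilities gives

$$
\frac{d\gamma}{ds}=\sum_{i=1}^nE\Big[\frac{\eta_i-s}{s(1-s)}\,g(W^s)'\,\widehat\Phi_n\Big].
$$

The variable $\eta_i$ is independent of $(W^s,(W_j)_{j\ne i})$, because $W_i^s$ has the same law for both values of $\eta_i$. Therefore

$$
E\big[(\eta_i-s)\,g(W^s)'(\widehat\Phi_n-\Delta_i)\big]=0.
$$

We may thus replace $\widehat\Phi_n$ by $\Delta_i$ in the $i$-th term, which yields

$$
E\|\widehat\Phi_n\|\le\int_0^1E\Big\|\sum_{i=1}^n\frac{\eta_i-s}{s(1-s)}\Delta_i\Big\|\,ds. \tag{A.1}
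$$

Now fix $s$ and write $U_i=q_U(\zeta_i)$, with $\zeta_i$ i.i.d. uniform and independent of the data. If we take $\eta_i=1(\zeta_i>1-s)$, then

$$
E[U_i\,|\,\eta_i]=L(s)\,\frac{\eta_i-s}{s(1-s)}.
$$

If we take $\eta_i=1(\zeta_i<s)$, the same identity holds with $-L(1-s)$ in place of $L(s)$. By Jensen's inequality, the integrand in (A.1) is at most $E\|\widehat\Phi_n^u\|/a(s)$. This proves (2.2).

The integrand is also at most $2\sum_iE\|\Delta_i\|\le2nE\|\widehat\Phi_n^u\|/E|U|$. Using this bound within $1/n$ of the endpoints gives Remark 5 of Section 2.

*Lower bound.* Let $\psi\in C^2[0,1]$ satisfy $\psi(0)=0$ and $0\le\psi'\le1/a$. The supremum of $\psi(1)$ over such functions is $\kappa(U)$.

Let $X_1,\dots,X_n$ be i.i.d. uniform on $[0,1]$. Split $[0,1]$ into $n^2$ equal intervals, and let $\mathcal A_n$ consist of all unions of at most $n$ of them. With $r_n=1$, define for $A\in\mathcal A_n$

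$$
\hat\theta_n(A)=\psi\Big(\frac1n\sum_j1(X_j\in A)\Big),\qquad
\hat\theta_{n,-i}(A)=\psi\Big(\frac1{n-1}\sum_{j\ne i}1(X_j\in A)\Big). \tag{A.2}
$$

Every $A$ has probability at most $1/n$, and some $A$ contains the whole sample. Hence, for every sample,

$$
\|\widehat\Phi_n\|\ge\psi(1)-\|\psi'\|/n. \tag{A.3}
$$

Fix $A$, and put $e_i=1(X_i\in A)$ and $s=n^{-1}\sum_ie_i$. The two arguments of $\psi$ in (A.2) differ by $(e_i-s)/(n-1)$. Therefore

$$
\Big|\Delta_i(A)-\psi'(s)\frac{e_i-s}{n-1}\Big|\le\frac{\|\psi''\|}{(n-1)^2}.
$$

Let $\hat q$ be the empirical quantile function of $U_1,\dots,U_n$, and let $w_n=\int_0^1|\hat q-q_U|$. The number $n^{-1}\sum_iU_ie_i$ lies between $\int_0^s\hat q$ and $\int_{1-s}^1\hat q$, so its absolute value is at most $a(s)+w_n$. Also, $|n^{-1}\sum_iU_i|\le w_n$. Since $\psi'a\le1$, we obtain

$$
\|\widehat\Phi_n^u\|\le\frac n{n-1}\big(1+2\|\psi'\|w_n\big)+\frac{\|\psi''\|}{(n-1)^2}\sum_{i=1}^n|U_i|.
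$$

Here $w_n$ is the Wasserstein distance between the empirical and true laws of $U$, so $w_n\to0$ almost surely. Moreover, $w_n\le n^{-1}\sum_i|U_i|+E|U|$, so $w_n^2$ is uniformly integrable. It follows that

$$
\limsup_nE\|\widehat\Phi_n^u\|^2\le1. \tag{A.4}
$$

By (A.3) and (A.4), any valid constant is at least $\psi(1)$, and hence at least $\kappa(U)$. □

The next lemma is the main step toward coverage. It adds conditionally symmetric noise to the estimator so that the sum is nearly normal.

**Lemma A.1** *Suppose that Assumption 2.1 holds and that $\mathcal T$ has $m$ elements. On an enlarged probability space there is a random vector $R_n$ with the following properties.*

*(i) $P(\widehat\Phi_n\notin C)\le2P(\widehat\Phi_n+R_n\notin C)$ for every closed convex $C\subseteq R^m$.*

*(ii) $E[R_nR_n']=E[V_n]-\mathrm{Var}(\widehat\Phi_n)$.*

*(iii) Let $G\sim\mathcal N(0,\Sigma)$. Let $f\in C^3(R^m)$ be bounded with bounded gradient, and suppose that $\sum_{j,k}|\partial_{jk}f|\le L_2$ and $\sum_{j,k,l}|\partial_{jkl}f|\le L_3$. With $\omega(x)=\min\{2L_2,L_3x\}$,*

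$$
\big|Ef(\widehat\Phi_n+R_n)-Ef(G)\big|\le4L_2\,\delta_n(\Sigma)+16\sum_{i=1}^nE\big[\|\Delta_i\|^2\omega(\|\Delta_i\|)\big].
$$

**Proof of Lemma A.1:** *Step 1: construction.* Let $\tau$ be a uniform random permutation of $\{1,\dots,n\}$ that is independent of the data. Define

$$
\mathcal F_k=\sigma\big(\tau(l),W_{\tau(l)}:l\le k\big),\qquad \mathcal F_k^-=\sigma\big(\mathcal F_{k-1},\tau(k)\big).
$$

Put $M_k=E[\widehat\Phi_n|\mathcal F_k]-E[\widehat\Phi_n|\mathcal F_{k-1}]$, so that $\widehat\Phi_n=\sum_kM_k$.

Given $\mathcal F_{k-1}$, the index $\tau(k)$ is independent of the data. Hence $E[\widehat\Phi_n|\mathcal F_k^-]=E[\widehat\Phi_n|\mathcal F_{k-1}]$. Since $\widehat\Phi_n-\Delta_i$ does not depend on $W_i$, it follows that

$$
M_k=E[\Delta_{\tau(k)}|\mathcal F_k]-E[\Delta_{\tau(k)}|\mathcal F_k^-]. \tag{A.5}
$$

By the conditional Jensen inequality,

$$
A_k\equiv E[M_kM_k'|\mathcal F_{k-1}]\ \preceq\ B_k\equiv E[\Delta_{\tau(k)}\Delta_{\tau(k)}'|\mathcal F_{k-1}].
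$$

Let $Z_1,\dots,Z_n$ be i.i.d. standard normal vectors that are independent of everything else. Set

$$
R_{nk}=(B_k-A_k)^{1/2}Z_k,\qquad R_n=\sum_{k=1}^nR_{nk}.
$$

Given the data and $\tau$, the vector $R_n$ is centered normal. If $\widehat\Phi_n\notin C$, some closed half-space with $\widehat\Phi_n$ on its boundary is disjoint from $C$. In that case $\widehat\Phi_n+R_n\notin C$ with conditional probability at least $1/2$. This proves (i). Part (ii) follows from $\sum_kE[B_k]=E[V_n]$ and $\sum_kE[A_k]=\mathrm{Var}(\widehat\Phi_n)$.

*Step 2: the matrices $B_k$ are close to $\Sigma/n$.* Let $J_k=\{\tau(k),\dots,\tau(n)\}$ and $n_k=n-k+1$. Then

$$
B_k=E\Big[\frac1{n_k}\sum_{j\in J_k}\Delta_j\Delta_j'\,\Big|\,\mathcal F_{k-1}\Big].
$$

Given the data, $J_k$ is a uniformly distributed subset of size $n_k$. By Theorem 4 of Hoeffding (1963), whose proof applies to vectors, the expected norm below can only increase if we sample with replacement. Symmetrization and the sub-Gaussian maximal inequality for $m^2$ entries then give

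$$
E\Big\|\frac1{n_k}\sum_{j\in J_k}\Delta_j\Delta_j'-\frac{V_n}n\Big\|
\le\frac{2\sqrt{2\log(2m^2)}}{\sqrt{n\,n_k}}\,E\Big[\Big(\sum_j\|\Delta_j\|^4\Big)^{1/2}\Big].
$$

Since $\sum_k(n\,n_k)^{-1/2}\le2$ and $\log(2m^2)\le2\log(2m)$, we obtain

$$
\sum_{k=1}^nE\|B_k-\Sigma/n\|\le8\,\delta_n(\Sigma). \tag{A.6}
$$

*Step 3: two comparison bounds.* Let $\phi$ satisfy the same derivative bounds as $f$. Let $M$ have mean zero and covariance $A$, and let $Z\sim\mathcal N(0,A)$ be independent of $M$. Put $Y_s=\sqrt sM+\sqrt{1-s}\,Z$. Gaussian integration by parts gives

$$
\frac d{ds}E\phi(Y_s)=\tfrac12E\big[s^{-1/2}M'\nabla\phi(Y_s)-\mathrm{tr}\big(A\nabla^2\phi(Y_s)\big)\big].
$$

Expand both terms around $\sqrt{1-s}\,Z$. The term linear in $M$ has mean zero, and the two Hessian terms cancel in expectation. A shift by $x$ changes the Hessian by at most $\omega(\|x\|)$ in entrywise $\ell^1$-norm. The derivative is therefore bounded in absolute value by

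$$
\tfrac12E\big[\|M\|^2\omega(\|M\|)\big]+\tfrac12E\|M\|^2\,E\omega(\|M\|).
$$

As $\omega$ is nondecreasing, the second term is no larger than the first. Thus

$$
|E\phi(M)-E\phi(Z)|\le E\big[\|M\|^2\omega(\|M\|)\big]. \tag{A.7}
$$

The same interpolation between independent $G_1\sim\mathcal N(0,\Sigma_1)$ and $G_2\sim\mathcal N(0,\Sigma_2)$ gives

$$
|E\phi(G_1)-E\phi(G_2)|\le\tfrac12L_2\|\Sigma_1-\Sigma_2\|. \tag{A.8}
$$

*Step 4: replacement.* Let $G_1,\dots,G_n$ now be i.i.d. $\mathcal N(0,\Sigma/n)$ and independent of everything else. Put

$$
H_k=\sum_{l\le k}(M_l+R_{nl})+\sum_{l>k}G_l.
$$

To compare $H_k$ with $H_{k-1}$, condition on $\mathcal F_{k-1}$, $(Z_l)_{l<k}$ and $(G_l)_{l>k}$. Then $M_k$ and $R_{nk}$ are independent, and $R_{nk}\sim\mathcal N(0,B_k-A_k)$. Use (A.7) to replace $M_k$ by a $\mathcal N(0,A_k)$ vector. Then use (A.8) to replace the resulting $\mathcal N(0,B_k)$ vector by $G_k$. Summing over $k$ and applying (A.6), we get

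$$
|Ef(H_n)-Ef(H_0)|\le4L_2\delta_n(\Sigma)+\sum_kE\big[\|M_k\|^2\omega(\|M_k\|)\big].
$$

Finally, let $\chi(x)=2L_2L_3x^3/(2L_2+L_3x)$. This function is convex and increasing on $[0,\infty)$. It satisfies $\chi(x)\le x^2\omega(x)\le2\chi(x)$ and $\chi(2x)\le8\chi(x)$. By (A.5) and Jensen's inequality,

$$
E\chi(\|M_k\|)\le E\chi(2\|\Delta_{\tau(k)}\|)\le8E\chi(\|\Delta_{\tau(k)}\|).
$$

Summing over $k$ proves (iii). □

**Lemma A.2** *Suppose that Assumption 2.2 holds and that $U$ is not normal. If real numbers $b_{ni}$ satisfy $\sum_iU_ib_{ni}\Rightarrow\mathcal N(0,v)$ with $v\geq0$, then $\max_i|b_{ni}|\to0$ and $\sum_ib_{ni}^2\to v$.*

**Proof of Lemma A.2:** Relabel so that $|b_{n1}|$ is the largest coefficient. Suppose that $|b_{n1}|\to b\in(0,\infty]$ along a subsequence.

If $b=\infty$, then for every $M$,

$$
P\Big(\Big|\sum_iU_ib_{ni}\Big|\le M\Big)\le\sup_xP\big(|U-x|\le M/|b_{n1}|\big)\to\sup_xP(U=x)<1.
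$$

This contradicts tightness. If $b<\infty$, the sum over $i\ge2$ is tight. Along a further subsequence, $\mathcal N(0,v)$ is then the convolution of the law of $\pm bU$ with another law. Cramér's decomposition theorem forces $U$ to be normal, a contradiction.

Hence $\max_i|b_{ni}|\to0$. Along any subsequence on which $v_n=\sum_ib_{ni}^2$ is bounded away from zero, Lindeberg's theorem gives $v_n^{-1/2}\sum_iU_ib_{ni}\Rightarrow\mathcal N(0,1)$, and so $v_n\to v$. If $v_n\to0$ along a subsequence, then $v=0$. □

**Proof of Theorem 3.1:** *Step 1: tightness.* Let $\rho(t_1,t_2)$ be the standard deviation of $\Phi_h(t_1)-\Phi_h(t_2)$. By Example 1.5.10 of VW, $(\mathcal T,\rho)$ is totally bounded and $\Phi_h$ has uniformly $\rho$-continuous paths. Define

$$
\mathrm{osc}_\eta(x)=\sup_{\rho(t_1,t_2)<\eta}|x(t_1)-x(t_2)|.
$$

Apply Theorem 2.1 to the estimator $\hat\theta_n(t_1)-\hat\theta_n(t_2)$, indexed by the pairs with $\rho(t_1,t_2)<\eta$. Together with Assumption 3.1, this gives

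$$
\limsup_nE[\mathrm{osc}_\eta(\widehat\Phi_n)]\le\kappa(U)\lim_nE[\mathrm{osc}_\eta(\widehat\Phi_n^u)]=\kappa(U)\,E[\mathrm{osc}_\eta(\Phi_h)].
$$

The right side tends to zero with $\eta$, by dominated convergence. Also, $E\|\widehat\Phi_n\|$ is bounded by (2.2). By Theorem 1.5.7, Lemma 1.5.2 and Theorem 1.3.9 of VW, $\widehat\Phi_n$ is asymptotically tight. Moreover, every subsequence has a further subsequence that converges to a tight limit with uniformly $\rho$-continuous paths. Let $\Phi$ be such a limit.

*Step 2: finite sets of indices.* Restrict all processes to a fixed finite subset of $\mathcal T$. Since $\kappa(U)<\infty$, $U$ is not normal. Apply Lemma A.2 to linear combinations of coordinates, along subsequences on which their conditional laws converge almost surely. By polarization,

$$
V_n\overset p\to h,\qquad\mu_n\equiv\max_i\|\Delta_i\|\overset p\to0.
$$

Now $\mathrm{tr}\,V_n$ is uniformly integrable, and

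$$
\Big(\sum_i\|\Delta_i\|^4\Big)^{1/2}\le\mu_n\sqrt{\mathrm{tr}\,V_n}\le\mathrm{tr}\,V_n,\qquad
\sum_i\|\Delta_i\|^2\omega(\|\Delta_i\|)\le\omega(\mu_n)\,\mathrm{tr}\,V_n.
$$

So the bound in Lemma A.1(iii), with $\Sigma=h$, tends to zero. Thus

$$
\widehat\Phi_n+R_n\Rightarrow\Phi_h,\qquad E[V_n]\to h. \tag{A.9}
$$

Let $C$ be closed and convex. Along the subsequence that defines $\Phi$, the portmanteau theorem and Lemma A.1(i) give

$$
P(\Phi\notin C^\epsilon)\le\liminf_nP(\widehat\Phi_n\notin C^\epsilon)\le2\limsup_nP(\widehat\Phi_n+R_n\notin C^\epsilon)\le2P(\Phi_h\notin C).
$$

Letting $\epsilon\to0$ proves (3.1) for finite sets of indices.

Under the hypothesis of (ii), $\Phi$ is normal. It has mean zero by uniform integrability. Its covariance is $\preceq h$ by Fatou's lemma, Lemma A.1(ii) and (A.9). The Gaussian comparison then gives (3.1) with factor 1 whenever $P(\Phi_h\notin C)<1/2$.

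*Step 3: the whole index set.* Let $\pi_k:\mathcal T\to\mathcal T$ have finite range and satisfy $\sup_t\rho(t,\pi_kt)\to0$. Then $\|\Phi\circ\pi_k-\Phi\|\to0$ and $\|\Phi_h\circ\pi_k-\Phi_h\|\to0$ almost surely.

Let $C\subseteq\ell^\infty(\mathcal T)$ be closed and convex. The condition $x\circ\pi_k\in C^\epsilon$ defines a closed convex set in finitely many coordinates. By Step 2 and Fatou's lemma,

$$
P(\Phi\notin C^{2\epsilon})\le\liminf_kP(\Phi\circ\pi_k\notin C^\epsilon)\le2\limsup_kP(\Phi_h\circ\pi_k\notin C^\epsilon)\le2P(\Phi_h\notin C).
$$

Letting $\epsilon\to0$ gives (3.1). Under the hypothesis of (ii), the same argument gives the factor 1 when $P(\Phi_h\notin C)<1/2$.

*Step 4: critical values.* Write $c=c(\alpha)$ and fix $\epsilon>0$. Since $P(S(\Phi_h)\le c-\epsilon/2)<1-\alpha$, Assumption 3.1(i) implies that $\hat c_n(\alpha)>c-\epsilon$ with probability tending to one.

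Take a subsequence that attains the upper limit of the rejection probability and along which $\widehat\Phi_n\Rightarrow\Phi$. The set $\{S\le c-2\epsilon\}$ is closed and convex, so

$$
\limsup_nP\big(S(\widehat\Phi_n)>\hat c_n(\alpha)\big)\le P\big(S(\Phi)>c-2\epsilon\big)\le2P\big(S(\Phi_h)>c-2\epsilon\big).
$$

By regularity, the last probability decreases to $\alpha$ as $\epsilon\to0$. This proves (i). If $\alpha<1/2$, that probability is below $1/2$ for small $\epsilon$, and (ii) follows.

*Step 5: consistency.* If the variances converge to $h(t,t)$, then $R_n\to0$ in mean square by Lemma A.1(ii) and (A.9). The finite-dimensional distributions of $\widehat\Phi_n$ then converge to those of $\Phi_h$, and Step 1 gives $\widehat\Phi_n\Rightarrow\Phi_h$.

Conversely, if $\widehat\Phi_n\Rightarrow\Phi_h$, then $\liminf_n\mathrm{Var}(\widehat\Phi_n(t))\ge h(t,t)$ by Fatou's lemma. We also have $\mathrm{Var}(\widehat\Phi_n(t))\le E[V_n(t,t)]\to h(t,t)$. This proves (iii). □

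**Proof of Theorem 3.2:** Since $\kappa(U)=\infty$, for each $k$ there is a function $\psi_k$ as in the proof of Theorem 2.1 with $\psi_k(1)\ge k^2$. By (A.3) and (A.4), we can let $k_n\to\infty$ so slowly that the estimator (A.2) with $\psi=\psi_{k_n}$ satisfies $\|\widehat\Phi_n\|\ge k_n^2/2$ and $E\|\widehat\Phi_n^u\|^2\le2$ for all large $n$.

Let $W_i=(X_i,Z_i)$, with $X_i$ uniform and $Z_i$ standard normal. Take $\mathcal T=\{0,1,2,\dots\}$ and $r_n=\sqrt n$. Define a new estimator as follows. Coordinate 0 is the sample mean of the $Z_i$. Coordinates $1,\dots,|\mathcal A_n|$ are those of (A.2) divided by $k_n\sqrt n$. All remaining coordinates are zero. For this estimator and large $n$,

$$
\|\widehat\Phi_n\|\ge k_n/2,\qquad E\Big[\sup_{t\ge1}|\widehat\Phi_n^u(t)|^2\Big]\le2/k_n^2.
$$

By Lindeberg's theorem, $\widehat\Phi_n^u(0)$ has a standard normal conditional limit. Also, $V_n(0,0)$ is distributed as $n(n-1)^{-2}\chi^2_{n-1}$. Hence Assumption 3.1 holds, with $h(0,0)=1$ and $h=0$ elsewhere. This is (i).

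Part (ii) holds because $\widehat\Phi_n(0)\sim\mathcal N(0,1)$ and, by Lemma A.1(ii), $\mathrm{Var}(\widehat\Phi_n(t))\le E[V_n(t,t)]\to0$ for $t\ge1$. Part (iii) holds because $\hat c_n(\alpha)=O_p(1)$ while $\|\widehat\Phi_n\|\to\infty$. □

**Proof of Corollary 3.1:** Pollard's maximal inequality gives $E_u\|\widehat\Phi_n^u\|^2\le K\sum_i\hat Q_{ni}^2$. Also, $V_n(t,t)\le\sum_i\hat Q_{ni}^2$. These two bounds imply Assumption 3.1(ii).

Choose $\epsilon_n\to0$ so slowly that $\max_i\hat Q_{ni}\le\epsilon_n$ and $\sup|V_n-h|\le\epsilon_n$ with probability tending to one. Let $\Omega_n$ be the event on which these bounds hold and $\sum_i\hat Q_{ni}^2\le M$. Any choice of sample points $\omega_n\in\Omega_n$ gives a nonrandom array to which Pollard's theorem applies. Therefore the bounded Lipschitz distance between the conditional law of $\widehat\Phi_n^u$ and the law of $\Phi_h$ tends to zero uniformly on $\Omega_n$. Since $\liminf_nP(\Omega_n)\to1$ as $M\to\infty$, Assumption 3.1(i) holds.

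This argument applies to every multiplier law, with the same $h$. Applying Theorem 3.1 with standardized Student multipliers gives all of its conclusions about $\widehat\Phi_n$ and its limit points. Step 4 of its proof uses only those conclusions and Assumption 3.1(i), so it applies to the original multipliers. □

**Proof for Example 3.1:** Replacing $Y$ by its probability integral transform does not change the event in (3.3). So we assume that $Y$ is uniform on $[0,1]$. By right-continuity, we may take $\mathcal T$ to be the rationals in $[0,1]$.

Below, $K$ denotes constants that depend only on $d$. Ties among distances have probability zero. By the cone argument of Stone (1977), each point is among the three nearest neighbors of at most $K$ other points.

Let $g_l$ be the $l$-th summand in (3.2), and let $g_{l,-i}$ be its value after observation $i$ is deleted. Then

$$
\Delta_i=\frac{\sqrt n}{n-1}\big(b_i-\hat\theta_n\big),\qquad
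b_i=g_i+\sum_{l:\ i\in\{j_1(l),j_2(l)\}}(g_l-g_{l,-i}).
$$

Each term involves only one point and its three nearest neighbors. This has three consequences:

- $b_i(y)=\sum_jw_{ij}1(Y_j\le y)$, where the absolute row and column sums of $(w_{ij})$ are at most $K$.
- $\hat\theta_n(y)=n^{-1}\sum_jw_j1(Y_j\le y)$ with $|w_j|\le K$.
- Replacing one observation changes at most $K$ of the $b_i$ and $g_i$.

In particular, $\sqrt n\Delta_i$ has supremum norm and total variation at most $K$. Take $\hat Q_{ni}=K/\sqrt n$, and let $v_i(y)$ be the variation of $\sqrt n\Delta_i$ on $[0,y]$. For weights $\beta_i\ge0$ and $y_1<y_2$,

$$
\sum_i\beta_i^2\big(\Delta_i(y_2)-\Delta_i(y_1)\big)^2\le\frac Kn\sum_i\beta_i^2\big(v_i(y_2)-v_i(y_1)\big).
$$

Summed over consecutive intervals, the right side is at most $\sum_i\beta_i^2\hat Q_{ni}^2$. The packing number at relative distance $x$ is therefore at most $1+x^{-2}$. So Assumption 3.2(i) and (iii) hold.

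Replacing one observation changes $V_n(y_1,y_2)$ by at most $K/n$. By the Efron–Stein inequality, $\mathrm{Var}(V_n(y_1,y_2))\le K/n$. With $\hat H$ the empirical distribution function of $Y$, we also have

$$
|V_n(y_1,y_2)-V_n(y_3,y_4)|\le K\big(|\hat H(y_1)-\hat H(y_3)|+|\hat H(y_2)-\hat H(y_4)|\big).
$$

Thus $E[V_n]$ is uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $E[V_n]\to h$ uniformly. The variance bound, the last display and the Glivenko–Cantelli theorem give Assumption 3.2(ii) along it. Moreover, $h\ne0$ because $\mathrm{Var}(\widehat\Phi_n(y))\le E[V_n(y,y)]$.

Next, apply Chatterjee's theorem to a linear combination of coordinates of $\widehat\Phi_n$, with neighbors computed from $(X_i,\epsilon Y_i,\epsilon D_i)$. The bound does not depend on $\epsilon$ except through the variance. For fixed $n$, the statistic converges boundedly and almost surely to ours as $\epsilon\to0$, so the bound holds for our statistic too. Hence all finite-dimensional limit points are normal. Corollary 3.1 and Theorem 3.1(ii) now give (3.3).

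For the bias, condition on the covariates to obtain

$$
E[\hat\theta_n(y)]-\theta_n(y)=E\big[\big(p(X_1)-p(X_{j_1(1)})\big)\big(F(y|X_1)-F(y|X_{j_2(1)})\big)\big].
$$

Partition $[0,1]^d$ into $k^d$ equal cubes. At most $2k^d$ sample points have their second neighbor farther away than $\sqrt d/k$. Therefore

$$
E|X_1-X_{j_2(1)}|^2\le\int_0^{\sqrt d}2x\min\{1,K/(nx^d)\}\,dx,
$$

which is $o(n^{-1/2})$ for $d\le3$. The last claim follows from the Lipschitz conditions and Remark 2 of Section 3. □

**Proof of Theorem 4.1:** Write $\ell=\log(2m)$, and let $e$ be the fourth root that appears in the statement. We may assume that $e\le1$. Put $\epsilon=\sigma e/\sqrt\ell$, and let $G\sim\mathcal N(0,\Sigma)$.

Following Chernozhukov, Chetverikov and Kato (2013), compose a smooth step function with $\beta^{-1}\log\sum_t\exp(\beta y_t)$, where $\beta=2\ell/\epsilon$. For each $x$, this gives a function $f_x$ with

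$$
1(\max_ty_t>x)\le f_x(y)\le1(\max_ty_t>x-\epsilon),\qquad L_2\le K\ell/\epsilon^2,\qquad L_3\le K\ell^2/\epsilon^3.
$$

Then $L_2\delta_n(\Sigma)\le Ke^2$ and $L_3\Lambda_n\le Ke$. Lemma A.1 and Nazarov's inequality give, for every $x$,

$$
P\big(\max_t\widehat\Phi_n(t)>x\big)\le2Ef_x(\widehat\Phi_n+R_n)\le2P(\max_tG_t>x)+Ke. \tag{A.10}
$$

By Markov's inequality, $\|V_n-\Sigma\|\le\delta_n(\Sigma)/e$ with probability at least $1-e$. Given the data, $\widehat\Phi_n^u\sim\mathcal N(0,V_n)$. On this event, (A.8) applied to $f_{x+\epsilon}$ and Nazarov's inequality give, for every $x$,

$$
P(\max_tG_t>x)\le P_u\big(\max_t\widehat\Phi_n^u(t)>x\big)+K_1e.
$$

The theorem is trivial if $\alpha+K_1e\ge1$. Otherwise, on this event, $\hat c_n(\alpha)$ is at least the $(1-\alpha-K_1e)$-quantile $x_0$ of $\max_tG_t$. Applying (A.10) at $x_0$ bounds the rejection probability by $e+2(\alpha+K_1e)+Ke$. □

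## References

Abadie, A., and G. W. Imbens (2008). "On the Failure of the Bootstrap for Matching Estimators," *Econometrica*, **76**, 1537–1557.

Barrett, G. F., and S. G. Donald (2003). "Consistent Tests for Stochastic Dominance," *Econometrica*, **71**, 71–104.

Belloni, A., V. Chernozhukov, I. Fernández-Val, and C. Hansen (2017). "Program Evaluation and Causal Inference with High-Dimensional Data," *Econometrica*, **85**, 233–298.

Cattaneo, M. D., M. Jansson, and X. Ma (2019). "Two-Step Estimation and Inference with Possibly Many Included Covariates," *Review of Economic Studies*, **86**, 1095–1122.

Chatterjee, S. (2008). "A New Method of Normal Approximation," *Annals of Probability*, **36**, 1584–1610.

Chen, X., and K. Kato (2020). "Jackknife Multiplier Bootstrap: Finite Sample Approximations to the U-Process Supremum with Applications," *Probability Theory and Related Fields*, **176**, 1097–1163.

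Chernozhukov, V., D. Chetverikov, and K. Kato (2013). "Gaussian Approximations and Multiplier Bootstrap for Maxima of Sums of High-Dimensional Random Vectors," *Annals of Statistics*, **41**, 2786–2819.

Chernozhukov, V., D. Chetverikov, and K. Kato (2017). "Central Limit Theorems and Bootstrap in High Dimensions," *Annals of Probability*, **45**, 2309–2352.

Davydov, Y. A., M. A. Lifshits, and N. V. Smorodina (1998). *Local Properties of Distributions of Stochastic Functionals*, Providence: American Mathematical Society.

Donald, S. G., and Y.-C. Hsu (2014). "Estimation and Inference for Distribution Functions and Quantile Functions in Treatment Effect Models," *Journal of Econometrics*, **178**, 383–397.

Efron, B., and C. Stein (1981). "The Jackknife Estimate of Variance," *Annals of Statistics*, **9**, 586–596.

Ehrhard, A. (1983). "Symétrisation dans l'espace de Gauss," *Mathematica Scandinavica*, **53**, 281–301.

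Fogarty, C. B. (2026). "Gaussian Comparison above the Median," arXiv:2607.06874.

Giné, E., and J. Zinn (1990). "Bootstrapping General Empirical Measures," *Annals of Probability*, **18**, 851–869.

Hajek, B. (1985). "Mean Stochastic Comparison of Diffusions," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **68**, 315–329.

Hoeffding, W. (1963). "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, **58**, 13–30.

Hsu, Y.-C. (2016). "Multiplier Bootstrap for Empirical Processes," Working Paper, Institute of Economics, Academia Sinica.

Ivanisvili, P., R. van Handel, and A. Volberg (2020). "Rademacher Type and Enflo Type Coincide," *Annals of Mathematics*, **192**, 665–678.

Kosorok, M. R. (2003). "Bootstraps of Sums of Independent but Not Identically Distributed Stochastic Processes," *Journal of Multivariate Analysis*, **84**, 299–318.

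Li, Y., A. Ertefaie, and M. van der Laan (2026). "The V-Fold Jackknife for Semiparametric Inference: Variance Estimation, Confidence Intervals, and Simultaneous Confidence Bands," arXiv:2607.22493.

Pisier, G. (1986). "Probabilistic Methods in the Geometry of Banach Spaces," in *Probability and Analysis*, Lecture Notes in Mathematics, Vol. 1206, 167–241, Springer.

Pollard, D. (1990). *Empirical Processes: Theory and Applications*, Hayward, CA: Institute of Mathematical Statistics.

Stone, C. J. (1977). "Consistent Nonparametric Regression," *Annals of Statistics*, **5**, 595–620.

Talagrand, M. (1993). "Isoperimetry, Logarithmic Sobolev Inequalities on the Discrete Cube, and Margulis' Graph Connectivity Theorem," *Geometric and Functional Analysis*, **3**, 295–314.

van der Vaart, A. W., and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*, New York: Springer-Verlag.
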